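# Short Domains Suffice: Dimension-Free Identification of Changing Sparse Causal Models from Gaussian Dynamic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for causal discovery uses many short domains to learn the distribution from which each domain draws its causal model. We determine how short the domains can be. Consider centered, stable Gaussian structural vector autoregressions with $d$ variables, $p$ lags and noise variances bounded below. Each domain draws its graph, causal order, weights and instantaneous hidden confounders from an arbitrary prior, and contributes one stationary trajectory. We prove that the law of $4k+7p+6$ consecutive steps determines the prior, up to observational equivalence, on all models with at most $k$ parents per variable. This length does not depend on $d$, and it is optimal up to a constant factor when $k\ge1$ and $d\ge k+2$. For directed acyclic graphs (DAGs) without lags or confounders, and $d\ge k+2$, the exact threshold is $k+2$. For a series started at zero, the domain boundaries may also be hidden, provided every regime has at most $k$ parents per variable and lasts at least $4k+16p+10$ steps. Finally, a dimension-free length suffices for bias-free ReLU networks of bounded size under a shared mask of bounded degree. These are population results, and we claim no rate in the number of domains.

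## 1 Introduction

A non-stationary time series is often modeled as a sequence of domains, each with its own causal graph. Meta-D²AG, by Gao et al. [9], learns from past domains a shared mask that helps fit the graph of a new domain from few measurements. Its motivation is that a system may change before much data can be collected.

The identifiability theorem in [9] does not reach this regime. It starts from the exact distributions within a domain, which requires an infinitely long domain, and it assumes that the mask already covers the true graph. A more basic question remains: *if every domain is short and has its own graph, do the data determine what is to be meta-learned?*

Recovering the graph of one domain takes order $k\log(d/k)$ samples, even with equal noise variances and no lags [8]. Bounded-length domains therefore cannot be decoded one at a time. They cannot be clustered either, since no two need share a model. Classical mixture theory [4] applies once the sample covariance has full rank, which takes $d$ samples. We show that the *distribution* of the models is nevertheless determined by domains whose length does not depend on $d$.

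Our **contributions**, all for Gaussian noise with variances bounded below, are as follows:

- For stable linear dynamics, length $\Theta(k+p)$ identifies the prior on models with at most $k$ parents per variable. Graphs may have hubs and conflicting causal orders, and dense domains may be mixed in.
- For lag-free DAGs without confounders, the threshold is exactly $k+2$.
- We remove the need for known domain boundaries, a limitation stated in [9], when all regimes are sparse and last order $k+p$ steps.
- We extend dimension-free identification to bias-free ReLU mechanisms, the form used in the experiments of [9], under a mask of bounded degree. Bounded in-degree alone is not enough there.

## 2 Background and Related Work

We use the **structural vector autoregression** of [16, 9], with hidden confounders added:

$$x_t=\sum_{l=0}^pW_lx_{t-l}+\operatorname{diag}(\sigma)z_t+\Gamma h_t,\qquad x_t\in\mathbb R^d. \tag{1}$$

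The vectors $z_t,h_t$ are independent standard Gaussians, independent over time. The hidden $h_t$ has any fixed finite dimension. The graph of $W_0$ is acyclic. Put

$$\Psi(\zeta)=I-\sum_{l=0}^pW_l\zeta^l,\qquad \Omega=\operatorname{diag}(\sigma)^2+\Gamma\Gamma^\top,\qquad A^*(\zeta)=A(1/\zeta)^\top .$$

A **mechanism** is a tuple $\theta=(W_0,\dots,W_p,\sigma,\Gamma)$ with positive $\sigma$ that is stable, meaning $\det\Psi(\zeta)\ne0$ for $|\zeta|\le1$. It is **$k$-sparse** if every row of $(W_0,\dots,W_p,\Gamma)$ has at most $k$ nonzero entries.

Its stationary law $P_\theta$ determines, and is determined by, the inverse spectral density

$$G_\theta=\Psi^*\Omega^{-1}\Psi .$$

Thus $G_\theta$ is everything that an infinitely long domain would reveal. For $p=0$ it is the precision matrix. Among mechanisms with $\Gamma=0$ and $\sigma_1=\dots=\sigma_d$, it determines $\theta$: the innovation covariance gives $W_0$ and $\sigma$ [17], and the regression on the past gives the other weights.

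**Few samples per environment.** The closest causal result is the causal de Finetti theorem [11]. There, two samples per environment identify one graph common to all environments, provided the mechanisms of different nodes are drawn independently. We assume neither a common graph nor independence.

Groups of size $2m-1$ identify mixtures with $m$ components [21]. A prior over a concept class is identified from as many examples per task as the VC dimension [22], which for sparse predictors grows with $\log d$. Shared representations can also be learned from very few examples per task [1]. These results concern independent samples within a task.

**Heterogeneous dynamics.** Recent identifiability theorems for switching causal models assume finitely many regimes [3, 13]. Tang and Yu [20] identify random coefficients in a short scalar autoregression by using strictly exogenous covariates. We allow a continuum of multivariate regimes and need no covariates.

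**Borrowed ideas.** The Cramér–Wold device is standard for random coefficients [5]. Recovery from matrix-vector products is studied in [12, 2], and our elimination step is the substitution method for known sparsity patterns [18]. Degenerating a linear space to its leading terms is a standard algebraic tool; see for example [6]. Appendix A.5 uses the polynomial argument of [19], in the spirit of [22].

## 3 Identifying the Prior of a Dynamic DAG

### 3.1 Problem Formulation

A domain draws $\theta$ from a Borel probability measure $\mu$, the *prior*, and reveals $T$ consecutive states of the stationary process. The observed law is

$$P^T_\mu=\int P^T_\theta\,d\mu(\theta).$$

Interventions that keep the form (1) are part of $\mu$, and their targets are unknown.

**Assumption 1.** For each prior there is $\sigma_0>0$ with $\min_j\sigma_j\ge\sigma_0$ almost surely.

**Definition 3.1.** Length $T$ *identifies the prior on* a set $V$ if any two priors that satisfy Assumption 1 and have $P_\mu^T=P_{\mu'}^T$ give the same probability to $\{G_\theta\in B\}$, for every Borel $B\subseteq V$.

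The priors need not be concentrated on $V$. If one of them is, the whole law of $G_\theta$ is identified. We write

$$V_k=\{G_\theta:\theta\text{ is $k$-sparse}\},\qquad U_k=\{G_\theta:\theta\text{ is $k$-sparse and }\Gamma=0\}.$$

### 3.2 From Short Domains to Noiseless Probes

The transition density of (1) is $C_\theta\exp(-\ell_\theta(x_{t-p},\dots,x_t))$, where

$$\ell_\theta=\tfrac12r_t^\top\Omega^{-1}r_t,\qquad r_t=x_t-\sum_{l=0}^pW_lx_{t-l}.$$

For a finite sequence $u$, extended by zeros, define its *energy*

$$\mathcal E_\theta(u)=\sum_{t\in\mathbb Z}\ell_\theta(u_{t-p},\dots,u_t).$$

A *probe* is a pair $(\zeta,w)\in(\mathbb R\setminus\{0\})\times\mathbb R^d$, and its *answer* is $G_\theta(\zeta)w$.

The main proof has two parts. First, we evaluate the mixture density on trajectories that return to zero between excursions. This gives the joint distribution of the exact answers to any $m$ probes, from $2m+7p$ time steps. Second, we show that $2k+3$ generic probes determine a $k$-sparse model, although $G_\theta$ can have dense rows and an unknown pattern.

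## 4 Theoretical Results

**Dynamic graphs.** Our main result is the following.

**Theorem 4.1.** *For all $d,k,p$, every length $T\ge4k+7p+6$ identifies the prior on $V_k$. If $k\ge1$ and $d\ge k+2$, no length $T<\max(k+2,p+1)$ does.*

In particular, take priors on $k$-sparse mechanisms with $\Gamma=0$ and equal noise scales within each domain. Then $\mu$ itself is identified. This includes the joint law of all edges and weights, and the smallest shared mask that covers almost every domain.

**The exact threshold without lags.**

**Theorem 4.2.** *Let $p=0$ and $d\ge k+2$. Length $T$ identifies the prior on $U_k$ if and only if $T\ge k+2$. For $T\le k+1$, even the probability of $U_k$ is not identified.*

*Remark 4.3.* Suppose both priors are promised to be concentrated on $U_k$, with $k\ge1$. Our counterexample shows that $T=k$ still fails, so the threshold under this promise is $k+1$ or $k+2$. We do not decide which.

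**Adaptation.** Short training domains eventually support the same inference on a new domain as knowing the prior does.

**Corollary 4.4.** *Let $\mu$ be a prior on a known compact set of $k$-sparse mechanisms with $\Gamma=0$, equal noise scales within each mechanism, and nonzero weights bounded away from zero. From $M$ independent domains of length $4k+7p+6$, one can construct $\hat\mu_M$ that converges weakly to $\mu$ almost surely. For every new trajectory of any finite length, the posterior probability of each graph under $\hat\mu_M$ converges to that under $\mu$.*

**Hidden boundaries.** Let $(\theta_1,\dots,\theta_N)$ be a random path of mechanisms, independent of the noise and otherwise arbitrary. Start from $x_t=0$ for $t\le0$, and generate $x_t$ by (1) using $\theta_t$. A *regime* is a maximal interval of $\{1,\dots,N\}$ on which $G_{\theta_t}$ is constant.

**Theorem 4.5.** *Consider path laws under which all mechanisms are $k$-sparse, Assumption 1 holds, and every regime has length at least $4k+16p+10$. Within this class, the law of $(x_1,\dots,x_N)$ determines the joint law of $(G_{\theta_1},\dots,G_{\theta_N})$, including that of the change times.*

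**Neural mechanisms.** Replace (1) by

$$x_{t,j}=f_j(x_t,\dots,x_{t-p})+\sigma_jz_{t,j}, \tag{2}$$

where each $f_j$ is a ReLU network without biases and with at most $H$ hidden units. We require that the instantaneous dependencies are acyclic and that a stationary law $P_\theta$ exists. A *shared mask* for $\mu$ is an undirected graph on the variables such that, almost surely, each $f_j$ reads only variable $j$ and its neighbors.

**Theorem 4.6.** *There is $T=T(\Delta,p,H)$, independent of $d$, with the following property. Among priors on (2) that satisfy Assumption 1 and have an unknown shared mask of maximum degree at most $\Delta$, the law $P_\mu^T$ determines the law of $P_\theta$. Without the degree bound, $T\ge d-2$ can be necessary, even with $p=0$, $H=3$ and at most two parents per variable.*

## 5 Conclusion

In linear Gaussian systems, the domain length needed to identify a distribution of changing causal models is governed by the number of parents and the lag order. It does not depend on the number of variables or of distinct regimes.

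**Limitations.** The proofs use centered Gaussian noise and positively homogeneous mechanisms, so they do not cover intercepts or sigmoid networks. They give neither an efficient algorithm nor a bound on the number of domains, which may be very large. Theorem 4.5 concerns the law of the series, and so presupposes replicates. We do not determine the best constants in Theorem 4.1.

## A Technical Appendix

### A.1 Energies and Probes

Let $c_T(\theta)$ be the density of $P^T_\theta$ at the origin. It is a positive continuous function of $G_\theta$. By acyclicity and Assumption 1, the density of $P_\theta^T$ is bounded by $(2\pi\sigma_0^2)^{-dT/2}$.

Hence $\tilde\mu=c_T\mu$ is a finite measure, and $P_\mu^T$ has a continuous density. Equal laws therefore have equal densities at every point. Below, "law under $\tilde\mu$" means the image of this finite measure.

**Lemma A.1.** *Let $u^1,\dots,u^m$ be sequences of lengths $n_1,\dots,n_m$, and let $T\ge p+\sum_i(n_i+p)$. Then $P_\mu^T$ determines the joint law of $(\mathcal E_\theta(u^i))_{i\le m}$ under $\tilde\mu$.*

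*Proof.* For $s_i\ge0$, take the trajectory

$$0^p,\ \sqrt{s_1}\,u^1,\ 0^p,\ \dots,\ \sqrt{s_m}\,u^m,\ 0^p,$$

where $0^p$ denotes $p$ zero states, and pad it with zeros. No transition involves two of the $u^i$. The mixture density at this trajectory is therefore

$$\int\exp\Big(-\sum_is_i\mathcal E_\theta(u^i)\Big)\,d\tilde\mu .$$

A finite measure on $[0,\infty)^m$ is determined by its Laplace transform. ∎

For a tuple of probes $\xi=(\zeta_a,w_a)_{a\le m}$, write $A_\xi G=(G(\zeta_a)w_a)_{a\le m}$.

**Lemma A.2.** *If the $\zeta_a$ are distinct and $T\ge2m+7p$, then $P_\mu^T$ determines the law of $A_\xi G_\theta$ under $\tilde\mu$.*

*Proof.* By interpolation, choose $u$ supported on $\{p+1,\dots,p+m\}$ such that $u(\zeta)=\sum_tu_t\zeta^t$ satisfies $u(\zeta_a)=w_a$. The coefficients $g_t$ of $G_\theta(\zeta)u(\zeta)$ are supported on $\{1,\dots,n\}$, where $n=m+2p$. For every sequence $v$ on $\{1,\dots,n\}$,

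$$\mathcal E_\theta(u+v)-\mathcal E_\theta(u-v)=2\sum_{t=1}^nv_t^\top g_t .$$

Since $T\ge2n+3p$, Lemma A.1 gives the law of this quantity for every $v$. By the Cramér–Wold theorem we obtain the law of $(g_t)_t$, and hence of $(G_\theta(\zeta_a)u(\zeta_a))_a$. ∎

### A.2 Decoding Sparse Mechanisms

Say that $\xi$ *separates* a finite-dimensional space $L$ of matrices of rational functions if $A_\xi$ is defined and injective on $L$. Injectivity is the nonvanishing of a minor that is rational in $\xi$. So if one tuple of a given size separates $L$, almost every tuple of that size does.

**Lemma A.3.** *Let $L$ be a real vector space of $d\times d$ matrices of real rational functions with $Q^*=Q$ for all $Q\in L$. Let $s$ be a positive integer, and suppose that*

$$\dim\{Q_{JJ}:Q\in L\}\le s|J|\qquad\text{for all }J\subseteq[d].$$

*Then almost every tuple of $2s$ probes separates $L$.*

*Proof.* Give the unordered pair $\{i,j\}$, with $i=j$ allowed, the weight $2^i+2^j$. These weights are distinct. The *leading pair* of $Q\ne0$ is the lightest pair with a nonzero entry. The *leading part* $\bar Q$ keeps only the entries at that pair. By Gaussian elimination, $L$ has a basis $(Q^\alpha)$ whose leading parts are linearly independent.

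*Counting.* Consider the basis elements whose leading pair lies inside $J$. Their restrictions to $J\times J$ are independent, because a nontrivial combination is nonzero at the lightest leading pair that it uses. So there are at most $s|J|$ of them. If $J$ is nonempty, some $j\in J$ therefore belongs to the leading pairs of at most $2s$ of them.

Starting from $J_1=[d]$, choose such a vertex $j_b\in J_b$ and put $J_{b+1}=J_b\setminus\{j_b\}$. Assign $\alpha$ to the first $j_b$ in its leading pair. Each vertex is assigned at most $2s$ indices.

*The leading parts can be separated.* For the indices assigned to $j_b$, the functions $(\zeta,w)\mapsto(\bar Q^\alpha(\zeta)w)_{j_b}$ are independent, since row $j_b$ determines any combination of these self-adjoint matrices. At most $2s$ independent rational functions remain independent when evaluated at almost any $2s$ points. Choose $\xi$ with this property for every $b$, avoiding the poles of all $Q^\alpha$.

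Suppose $A_\xi\sum_\alpha c_\alpha\bar Q^\alpha=0$. Row $j_1$ forces the coefficients assigned to $j_1$ to vanish. Row $j_2$ then does the same for $j_2$, and so on. Hence the vectors $A_\xi\bar Q^\alpha$ are independent.

*Returning to $L$.* Let $D=\operatorname{diag}(\varepsilon^{2^j})_{j\le d}$, and let $\gamma_\alpha$ be the weight of the leading pair of $Q^\alpha$. Then

$$\varepsilon^{-\gamma_\alpha}A_\xi(DQ^\alpha D)\longrightarrow A_\xi\bar Q^\alpha\qquad(\varepsilon\to0).$$

For small $\varepsilon>0$ these vectors are independent, so the probes $(\zeta_a,Dw_a)$ separate $L$. ∎

**Lemma A.4.** *Fix a $k$-sparse support pattern and a mechanism $\theta$ supported on it. Almost every tuple of $2k+2$ probes separates the space of derivatives $\dot G$ of $G_\theta$ along variations $\dot\theta$ within the pattern.*

*Proof.* Put $\Lambda=[\operatorname{diag}(\sigma)\ \ \Gamma]$ and $R=\Omega^{-1}\Psi$, so that $\Omega=\Lambda\Lambda^\top$. Differentiation gives

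$$\dot G=\dot\Psi^*R+R^*\dot\Psi-R^*\dot\Omega R=R^*(E+E^*)R,\qquad E=\dot\Psi R^{-1}-\dot\Lambda\Lambda^\top .$$

Row $j$ of $E$ is a linear function of the at most $k+1$ free entries of $\dot\theta$ that belong to node $j$. The block $(E+E^*)_{JJ}$ depends only on the rows of $E$ in $J$. So the space of matrices $E+E^*$ satisfies Lemma A.3 with $s=k+1$.

Take separating probes $(\zeta_a,w_a)$ at which $R$ and $R^*$ are invertible. Then the probes $(\zeta_a,R(\zeta_a)^{-1}w_a)$ separate the derivatives $\dot G$. ∎

**Lemma A.5.** *Let $\rho$ be a finite measure on the set $\mathcal G$ of all $G_\theta$, sparse or not. There are a tuple $\bar\xi$ of $2k+3$ probes with distinct $\zeta_a$ and a Borel set $\mathcal G_0$ of full $\rho$-measure such that*

$$G\in\mathcal G_0,\quad G'\in\mathcal G_0\cap V_k,\quad A_{\bar\xi}G=A_{\bar\xi}G'\quad\Longrightarrow\quad G=G'.$$

*Proof.* The set of $k$-sparse mechanisms and the map $\theta\mapsto G_\theta$ are semialgebraic. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map is $C^1$ on the cells of a finite partition of its domain into $C^1$ manifolds [7, Chapters 6–7]. So $V_k$ is a finite disjoint union of semialgebraic $C^1$ manifolds, each having a $C^1$ section $G\mapsto\theta$ with a fixed support pattern. Their tangent spaces lie in the spaces of Lemma A.4.

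For a tuple $\xi$ of $2k+2$ probes, call $G'\in V_k$ *regular* if $\xi$ separates the tangent space of its manifold at $G'$. An immersion is locally injective, so each fiber of $A_\xi$ contains only countably many regular points.

Add one more probe $\xi_0$, and put $\bar\xi=(\xi,\xi_0)$. Call $G\in\mathcal G$ *good* for $\bar\xi$ if both of the following hold:

1. If $G\in V_k$, then $G$ is regular.
2. No regular $G'\ne G$ satisfies $A_{\bar\xi}G'=A_{\bar\xi}G$.

Fix $G$. Condition 1 holds for almost every $\xi$, by Lemma A.4. Given $\xi$, only countably many $G'$ can violate condition 2, and each does so only for a null set of $\xi_0$.

Goodness is semialgebraic in $(G,\bar\xi)$, hence Borel. By Fubini's theorem, for almost every $\bar\xi$ the good set has full $\rho$-measure. Take such a $\bar\xi$ with distinct $\zeta_a$, and let $\mathcal G_0$ be its good set. ∎

**Proof of Theorem 4.1, upper bound.** Suppose $P_\mu^T=P_{\mu'}^T$. Apply Lemma A.5 to the law of $G_\theta$ under $\mu+\mu'$. Since $T\ge2(2k+3)+7p$, Lemma A.2 shows that $A_{\bar\xi}G_\theta$ has the same law under $\tilde\mu$ and $\tilde\mu'$.

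Let $B\subseteq V_k$ be Borel. The set $B'=A_{\bar\xi}(B\cap\mathcal G_0)$ is Borel, because injective Borel images of Borel sets are Borel [14]. On $\mathcal G_0$, the events $\{G\in B\}$ and $\{A_{\bar\xi}G\in B'\}$ coincide. So the laws of $G_\theta$ under $\tilde\mu$ and $\tilde\mu'$ agree on $V_k$. Dividing by $c_T$, a positive function of $G_\theta$, finishes the proof. ∎

**Proof of Corollary 4.4.** The priors on the given compact set form a weakly compact space. On it, $\mu\mapsto P_\mu^T$ is continuous, and it is injective by Theorem 4.1 and [17]. Its inverse is therefore continuous.

Let $\hat\mu_M$ minimize, to within $1/M$, the bounded-Lipschitz distance from $P^T_{\hat\mu_M}$ to the empirical law of the domains. Then $P^T_{\hat\mu_M}\to P^T_\mu$ almost surely, so $\hat\mu_M\to\mu$. The likelihood of a new trajectory is positive and continuous in $\theta$, and the graph is locally constant on the compact set. Bayes' formula gives the last claim. ∎

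### A.3 The Exact Threshold and the Lower Bounds

Let $p=0$, write $K=G_\theta$, and put $n=T$. Call a finite signed measure $\nu$ on positive definite matrices *invisible* if its image under $K\mapsto(x_t^\top Kx_t)_{t\le n}$ is zero for all $x_1,\dots,x_n$. By Lemma A.1, two priors with the same data law give an invisible measure $\tilde\mu-\tilde\mu'$ on precision matrices.

Let $K_{-d}$ be the leading $(d-1)\times(d-1)$ block of $K$. Let $K/d$ be the Schur complement of $K_{dd}$, which is the precision matrix of the first $d-1$ variables.

**Lemma A.6.** *Let $\nu$ be invisible, $P\subseteq[d-1]$ and $n\ge|P|+2$. Put*

$$Z=\{K:K_{ad}=0\text{ for all }a\in[d-1]\setminus P\}.$$

*For every Borel $B\subseteq\mathbb R^d$, the image of $\nu$ restricted to $Z\cap\{K_{\cdot d}\in B\}$ under $K\mapsto K/d$ is invisible.*

*Proof.* Let $y_a=(x_{1,a},\dots,x_{n,a})\in\mathbb R^n$. For $s\in\mathbb R^n$, put $\langle y,y'\rangle=\sum_ts_ty_ty'_t$. Invisibility gives

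$$\int\exp\Big(i\sum_{a,b\le d}K_{ab}\langle y_a,y_b\rangle\Big)d\nu=0 \tag{3}$$

for all real $s$, including those with mixed signs. Fix $\alpha\in\mathbb R$ and $\beta\in\mathbb R^P$. We claim that

$$F:=\int_Z\exp\Big(i\alpha K_{dd}+2i\sum_{a\in P}\beta_aK_{ad}+i\sum_{a,b<d}K_{ab}\langle y_a,y_b\rangle\Big)d\nu$$

vanishes for all $s$ and $y_1,\dots,y_{d-1}$.

First take $(y_a)_{a\in P}$ whose truncations to the first $n-1$ coordinates are independent, and let $Y$ be their span. Let $O$ be the set of $s$ with $s_1,\dots,s_{n-1}>0>s_n$ for which the form is positive definite on $Y$. It is open and nonempty.

Fix $s\in O$. Since $n-|P|\ge2$, the form is indefinite on $Y^\perp$. So there are $e,e'\in Y^\perp$ with

$$\langle e,e\rangle=\langle e',e'\rangle=0,\qquad\langle e,e'\rangle=\tfrac12 .$$

Choose $y^0\in Y$ with $\langle y^0,y_a\rangle=\beta_a$ for $a\in P$, and put $\gamma=\alpha-\langle y^0,y^0\rangle$. Along the curve

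$$y_d=y^0+\lambda e+\gamma\lambda^{-1}e',\qquad\lambda>0,$$

we have $\langle y_d,y_d\rangle=\alpha$ and $\langle y_d,y_a\rangle=\beta_a$ for $a\in P$. The phase in (3) thus equals the phase in $F$ plus

$$2\langle m_K,\,y^0+\lambda e+\gamma\lambda^{-1}e'\rangle,\qquad m_K=\sum_{a\in[d-1]\setminus P}K_{ad}\,y_a .$$

On $Z$ we have $m_K=0$. By Fubini's theorem, for almost every choice of the $y_a$ with $a\in[d-1]\setminus P$, we have $\langle m_K,e\rangle\ne0$ for $|\nu|$-almost every $K\notin Z$.

Average (3) over $\lambda\in[\lambda_0,2\lambda_0]$ and let $\lambda_0\to\infty$. For those $K\notin Z$, the averaged integrand tends to zero. Dominated convergence gives $F=0$, and continuity extends this to every choice of these $y_a$.

As a function of $s$, $F$ is the Fourier transform of a finite measure on $[0,\infty)^n$. In each variable it extends holomorphically to the upper half-plane, continuously up to the real axis. It vanishes on $O$, so by Schwarz reflection, one variable at a time, it vanishes for all $s$. Continuity in $(y_a)_{a\in P}$ proves the claim.

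By Fourier uniqueness, the image of $\nu|_Z$ under $K\mapsto(K_{\cdot d},(x_t^\top K_{-d}x_t)_t)$ is zero for all $x_t\in\mathbb R^{d-1}$. Each $x_t^\top(K/d)x_t$ is a function of these quantities, which proves the lemma. ∎

**Proof of Theorem 4.2, sufficiency.** For a DAG $\mathcal D$ of in-degree at most $k$, let $U_{\mathcal D}$ be its set of precision matrices. We show by induction on $d$ that an invisible $\nu$ vanishes on $U_{\mathcal D}$. The case $d=1$ is immediate.

Relabel so that $d$ is a sink, with parent set $P$. Then $K\in U_{\mathcal D}$ if and only if $K\in Z$ and $K/d\in U_{\mathcal D-d}$. Lemma A.6 and induction give

$$\nu\big(Z\cap\{K_{\cdot d}\in B,\ K/d\in B'\}\big)=0$$

for all Borel $B$ and $B'\subseteq U_{\mathcal D-d}$. These sets generate the Borel subsets of $U_{\mathcal D}$, so $\nu$ vanishes there. Take the finite union over $\mathcal D$ and divide by $c_T$. ∎

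**Proof of Theorem 4.2, necessity.** It suffices to treat $n=k+1$ and $d=k+2$, since we can discard samples and append independent standard normal variables. In this dimension, $U_k$ is the set of precision matrices with some zero off-diagonal entry.

Let $\partial$ be the symmetric matrix of operators with $\partial_{aa}=\partial/\partial K_{aa}$ and $\partial_{ab}=\frac12\partial/\partial K_{ab}$ for $a\ne b$. Let $\chi\ge0$ be smooth, supported in a small neighborhood of the identity, and positive at the identity. Define the distribution

$$\nu=\det(\partial)\big(|K_{12}|\,\chi(K)\big).$$

Put $J=\{3,\dots,d\}$. The operator $\det(\partial)$ has degree two in $\partial/\partial K_{12}$, with leading coefficient $-\frac14\det(\partial_{JJ})$. Hence $\nu$ is a compactly supported signed measure. It consists of a bounded density and the singular part $-\frac12\delta(K_{12})\det(\partial_{JJ})\chi$.

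For a data matrix $X\in\mathbb R^{n\times d}$, put $S=X^\top X$. Integration by parts gives

$$\int e^{-\operatorname{tr}(KS)/2}\,d\nu=2^{-d}\det S\int e^{-\operatorname{tr}(KS)/2}|K_{12}|\chi\,dK=0,$$

because $n<d$. So $\rho=(\det K)^{-n/2}\nu$ integrates the Gaussian likelihood of every $X$ to zero. Integrating over $X$ shows that $\rho$ has total mass zero.

Next use $(\det K)^{-n/2}=(2\pi)^{-nd/2}\int e^{-\operatorname{tr}(KS)/2}dX$, and integrate by parts within the hyperplane $K_{12}=0$. For a constant $c>0$,

$$\rho(U_k)=\rho(\{K_{12}=0\})=-c\int_{K_{12}=0}\chi(K)\int\det(S_{JJ})\,e^{-\operatorname{tr}(KS)/2}\,dX\,dK<0,$$

since $|J|\le n$. The normalized positive and negative parts of $\rho$ therefore have the same data law and give different probabilities to $U_k$. Realize each $K$ by its regressions in a fixed order. Compact support then gives Assumption 1. ∎

Both priors are concentrated on $U_{k+1}$. Replacing $k$ by $k-1$ proves Remark 4.3.

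**Proof of Theorem 4.1, lower bound.** For $T\le k+1$, use the same priors with all lagged weights zero. For $1\le T\le p$, take independent coordinates with

$$x_{t,j}=a\,x_{t-p,j}+\sqrt{1-a^2}\,z_{t,j}.$$

Any $p$ consecutive states are independent standard Gaussians for every $|a|<1$, whereas $G_\theta$ depends on $a$. ∎

### A.4 Hidden Boundaries

**Proof of Theorem 4.5.** Put $T_0=4k+7p+6$ and $L_0=T_0+9p+4=4k+16p+10$. Let $\mu,\mu'$ be path laws with the same data law. Given the path, the density is $c\exp(-\sum_t\ell_{\theta_t})$, where $c=\prod_tC_{\theta_t}$ is bounded. Both $C_\theta$ and $\ell_\theta$ are continuous functions of $G_\theta$.

Fix a set $\mathcal C$ of change times that cuts $\{1,\dots,N\}$ into intervals $I_1,\dots,I_q$ of length at least $L_0$. We show that the two laws of $(G_{\theta_t})_t$ agree on paths whose change set is $\mathcal C$.

*Layout.* A *cell* consists of $p+1$ arbitrary states followed by $p$ zeros. A *block* consists of two sequences of length $2k+3+2p$, each followed by $p$ zeros, so it has length $T_0-p$. Fill each $I_i$, in order, with:

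1. $2p+1$ free states, then $p$ zeros;
2. one cell, then one block;
3. at most $2p$ zeros, then one or more cells;
4. $3p+1$ free states.

Set the free states at the two ends of the series to zero. The others, denoted $y$, form a zone $[\tau-3p-1,\tau+2p]$ around each $\tau\in\mathcal C$. Consecutive cells are separated by at most $T_0+p$ steps, so every regime of every allowed path contains a whole cell.

*Isolating the blocks.* The energy of a cell is a quadratic form in its $p+1$ states. If the cell lies within a regime, this form determines that regime's $G$. Let $\mathsf E$ be the event that, within each $I_i$, all cells have the same form.

On $\mathsf E$, two different regimes cannot both contain a cell of $I_i$. Otherwise two consecutive regimes would do so, and would have the same $G$. A regime that meets the block of $I_i$ contains one of the two cells next to it. Hence each block lies within one regime, and each regime contains a block. Let $G^i$ be the value on the $i$th block, and put $\mathbf G=(G^1,\dots,G^q)$.

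By Fubini's theorem, choose one sequence $w$ to place in every cell such that, almost surely under both laws, two cell forms agree whenever they agree at $w$. Let $\mathcal Q(y)$ be the total energy of the free zones.

Scale each cell and each sequence in a block separately, as in Lemma A.1. This shows that their energies have the same joint law under $ce^{-\mathcal Q(y)}\mu$ and $ce^{-\mathcal Q(y)}\mu'$. We can thus restrict both measures to $\mathsf E$. Apply the argument of Lemma A.2 to all blocks jointly, and Lemma A.5 to the sum of the laws of the $G^i$. For every $y$, we find that $\mathbf G$ has the same law under the two restricted measures.

*Locating the changes.* For a change set $\mathcal C'$, let $\nu_{\mathcal C'}$ be the law of $\mathbf G$ under $c(\mu-\mu')$, restricted to paths in $\mathsf E$ with change set $\mathcal C'$. On such paths, $(G_{\theta_t})_t$ is determined by $\mathbf G$ and $\mathcal C'$.

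Let $a_{\mathcal C'}$ be the densities of these finitely many measures with respect to the sum of their total variations. Using rational $y$ and then continuity, for almost every $\mathbf G$ we have

$$\sum_{\mathcal C'}a_{\mathcal C'}(\mathbf G)\,e^{-\mathcal Q_{\mathbf G,\mathcal C'}(y)}=0\qquad\text{for all }y. \tag{4}$$

Suppose $a_{\mathcal C}(\mathbf G)\ne0$. Then consecutive $G^i$ differ, so every contributing $\mathcal C'$ has exactly one change between consecutive blocks. If $\mathcal C'\neq\mathcal C$, some $\tau\in\mathcal C$, lying between blocks $i$ and $i+1$, is replaced by $\tau'\ne\tau$. For $y$ supported on the zone of $\tau$, the two energies differ by

$$\pm\sum_{t\in J}(\ell_{G^i}-\ell_{G^{i+1}})(y_{t-p},\dots,y_t),\qquad J=[\min(\tau,\tau'),\max(\tau,\tau')).$$

This form is not identically zero:

- If $|J|\ge2p+1$, place a cell on the $2p+1$ times of $J$ nearest to $\tau$. The sum is then the difference of the cell forms of $G^i$ and $G^{i+1}$, which is nonzero.
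- If $|J|\le2p$, then $J$ and the preceding $p$ times lie in the zone. If the sum vanished, the two conditional densities of $y_J$ given these $p$ states would be proportional, hence equal. The transition densities would agree, giving $G^i=G^{i+1}$.

Exponentials of distinct quadratic forms are linearly independent, so this contradicts (4). Hence $\nu_{\mathcal C}=0$. Every path with change set $\mathcal C$ lies in $\mathsf E$, and dividing by $c$ completes the proof. ∎

### A.5 Neural Mechanisms

**Proof of Theorem 4.6.** Here $\ell_\theta=\frac12\sum_j\sigma_j^{-2}(x_{t,j}-f_j)^2$. The energy is continuous, piecewise quadratic on finitely many polyhedra, and positively homogeneous of degree two.

The stationary density of $p$ consecutive states is an average of products of transition densities. It is therefore positive, continuous, and bounded uniformly in $\theta$. So Lemma A.1 holds with the same proof.

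*The energy determines $P_\theta$.* For $p=0$ this is immediate. For $p\ge1$, the chain of $p$ consecutive states has a positive $p$-step density and an invariant probability. Such a chain converges in total variation from every starting point [15]. Since the $p$-step density is bounded, the $n$-step densities converge pointwise to the stationary density. This also shows that $P_\theta$ is Borel in $\theta$.

Condition the process to vanish on $p$ consecutive times near $-n$ and near $n$. Between them, its density is proportional to $e^{-\mathcal E_\theta}$. By the pointwise convergence, the density of any fixed window tends to the stationary one as $n\to\infty$. Thus $\mathcal E_\theta$ determines $P_\theta$.

Moreover, $\mathcal E_\theta(u_1,\dots,u_n)-\mathcal E_\theta(u_1,\dots,u_{n-1})$ depends only on $u_{n-p},\dots,u_n$. So it suffices to know $\mathcal E_\theta$ on sequences of length $p+1$.

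*Gradient queries.* Let $\mu,\mu'$ have the same data law, and take the union of their masks. Its degree is at most $2\Delta$. For a coordinate $\kappa=(t,j)$ with $t\le p+1$, let $g_\kappa(u)$ be the right partial derivative of $\mathcal E_\theta$. It depends only on variables within distance two of $j$.

Draw an independent Gaussian sequence for each coordinate, and form their countable product grid. By Fubini's theorem, we can fix a dense grid at every point of which $\mathcal E_\theta$ is differentiable, for $(\mu+\mu')$-almost every $\theta$.

Apply Lemma A.1 to $u^i$ and $u^i+\varepsilon v^i$, take difference quotients, and use Cramér–Wold. For any $m$ grid points, the gradients then have the same joint law under $\tilde\mu$ and $\tilde\mu'$, provided $T\ge p+2m(2p+1)$.

*Reducing to boundedly many queries.* Consider the indicators $\mathbf 1[g_\kappa(u)>a]$, for grid points $u$ and rational $a$. For fixed $\kappa$, they come from a semialgebraic family whose description is bounded in terms of $(\Delta,p,H)$. Its VC dimension is therefore at most some $D=D(\Delta,p,H)$ [10].

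Any $D+1$ of these indicators omit some binary pattern. Expanding the identically zero indicator of that pattern expresses their product as a polynomial of lower degree. Consequently, every finite product of indicators is a linear combination of products with at most $D$ factors for each $\kappa$.

Color the coordinates greedily with $\chi=(p+1)((2\Delta)^4+1)$ colors, so that two coordinates of the same color have variables at distance more than four. For each color and each $i\le D$, the $i$th factors of the coordinates of that color read disjoint sets of variables. They can therefore be evaluated at one common grid point.

So $m=\chi D$ queries suffice, and $\tilde\mu,\tilde\mu'$ agree on the $\sigma$-field generated by all the indicators. These indicators determine the gradient on a dense set. Hence they determine $\mathcal E_\theta$, then $P_\theta$, then $c_T(\theta)$.

By Blackwell's theorem [14], a Borel function on a standard Borel space that is constant on the atoms of a countably generated sub-$\sigma$-field is measurable for that field. We may therefore divide by $c_T$ and conclude that $P_\theta$ has the same law under $\mu$ and $\mu'$.

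*The degree bound is needed.* Take $p=0$, unit noise and two source variables $x_1,x_2$. For $j=3,\dots,d$, let $f_j=\epsilon_jb_j$, where $\epsilon_j\in\{0,1\}$ and

$$b_j=(x_1-(2j-1)x_2)_+-2(x_1-2jx_2)_++(x_1-(2j+1)x_2)_+ .$$

The function $b_j$ is nonzero exactly where $|x_1-2jx_2|<|x_2|$, and these sets are disjoint. Let $\epsilon$ be uniform on vectors of even parity under $\mu$, and of odd parity under $\mu'$.

If $T<d-2$, then for any values of the sources some $b_j$ vanishes on all $T$ samples. The remaining bits are uniform under both priors, so $P_\mu^T=P_{\mu'}^T$. Yet the two laws of $P_\theta$ have disjoint supports. ∎
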